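# Coincidence-FOCuS: A cube-root law for the exact online detection of count bursts seen by two detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamma-ray burst monitors guard against false alarms by asking two detectors to agree. Poisson-FOCuS searches every window length in one detector while storing of order $\log T$ curves after $T$ time bins. We ask what an exhaustive search costs when two detectors must be significant on the *same* window. We give an exact pruning algorithm for this trigger. For independent Poisson counts with a common, known, constant background rate, it keeps on average of order $T^{1/3}$ curves, and these can be stored in order $T^{1/3}$ bits. Every deterministic algorithm that reproduces the trigger time exactly needs this many bits, provided that the threshold is high enough to make an earlier false alarm unlikely and that monitoring may continue for long enough. For $r$ detectors the exponent is given by a Dirichlet eigenvalue for the complement of an orthant. Running Poisson-FOCuS separately on each detector is a different test. When the squared sigma threshold is of order $\log T$, a false exceedance of that test at time $T$ is, with probability tending to one, supported by no common window.

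## 1 Introduction

A satellite that searches for gamma-ray bursts (GRBs) has little computing power and cannot afford many false alarms. A standard protection is a coincidence requirement. On Fermi-GBM, each trigger algorithm is specified by a timescale, an offset and an energy range, and it fires only if two or more detectors show a significant excess (Paciesas et al. 2012). The detectors therefore agree about a particular window of time.

Ward et al. (2022) showed that a single detector does not need a grid of timescales. Their algorithm, Poisson-FOCuS, builds on Romano et al. (2023). It reproduces a search over all windows and keeps about $\frac12\log T$ candidate start points after $T$ bins. In their analysis of Fermi data they run one copy per detector, and trigger when two copies exceed the threshold together. Dilillo et al. (2023) likewise suggest stacking copies to handle several detectors. Each copy chooses its own window, however, so a short fluctuation in one detector can be confirmed by an unrelated long fluctuation in another.

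This paper asks whether the exhaustive search stays cheap when the detectors must agree on the window. We work with independent Poisson counts at a common known rate, and find that the cost in memory becomes polynomial. For two detectors, exact functional pruning keeps on average of order $T^{1/3}$ curves. Now suppose that a $k$-sigma trigger must be reproduced exactly, by any deterministic method, for $H$ bins, where $Ck^2\le H\le ck^{-8}e^{k^2}$ for suitable constants. Then the least achievable peak expected memory is of order $(H/k^2)^{1/3}$ bits. The upper and lower bounds match up to constants.

The closest earlier work is MdFOCuS (Pishchagina et al. 2023; see also Romano et al. 2026). It computes exact likelihood ratio statistics for $r$ streams, including sparse versions, from the vertices of a convex hull. For independent continuous data there are on average of order $\log^rT$ such vertices. The coincidence statistic takes a minimum over streams, which destroys the convexity behind that method, and our lower bound shows that no summary of polylogarithmic size can take the place of the hull. Grid methods (Moen 2025) have logarithmic cost but do not examine every window. Voting rules for CUSUM statistics (Fellouris et al. 2018) let each stream choose its own start point.

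The exponent $1/3$ arises because the curves we keep correspond to Pareto-minimal points of a planar random walk. These are discrete analogues of two-sided Brownian cone points of angle $3\pi/2$ (Evans 1985). Exit times of driftless walks from cones are well studied (Varopoulos 1999; Denisov and Wachtel 2015, 2021), and we borrow from that work the use of the Brownian harmonic function as an approximate martingale. We need estimates that are uniform in a small drift, for a cone that is not convex and has edges when $r\ge3$, so we prove them directly.

Section 2 defines the two coincidence rules and compares them. Section 3 develops the pruning rule. Section 4 gives the algorithm, with bounds on its number of curves, its memory and its running time. Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2 Modelling framework

There are $r\ge2$ detectors, and $x_t=(x_t^1,\dots,x_t^r)$ holds their counts in bin $t$. Unless stated otherwise, probabilities refer to the null model, in which the $x^j_t$ are independent Poisson variables with known mean $\lambda>0$. We write $Z_t=x_1+\dots+x_t$ and $\mathbf 1=(1,\dots,1)$. At time $T$, the start point $\tau$ stands for the window of bins $\tau+1,\dots,T$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and $\lambda$, and that may change from line to line.

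For a count $a$ in a window of $n$ bins, half the likelihood ratio statistic is

$$\ell(a,n)=\sup_{\mu>1}\{a\log\mu-\lambda n(\mu-1)\}.$$

With $f(\mu)=\mu\log\mu-\mu+1$, this equals $\lambda nf(a/(\lambda n))$ if $a>\lambda n$, and zero otherwise. Fix $k\ge2$ and put $\kappa=k^2/2$. The window is significant at the $k$-sigma level if $\ell(a,n)\ge\kappa$. Equivalently,

$$a\ge g(n):=\lambda n\mu_n,\qquad\text{where }\mu_n>1\text{ solves }\lambda nf(\mu_n)=\kappa .$$

Note that $\mu_n$ decreases with $n$.

### 2.1 Two coincidence rules

We compare the statistics

$$M_T=\max_{0\le\tau\le T}\ \min_{j}\ \ell(Z_T^j-Z^j_\tau,T-\tau),\qquad M_T^{\rm sep}=\min_j\ \max_{0\le\tau\le T}\ \ell(Z_T^j-Z^j_\tau,T-\tau).$$

The *common-window rule* triggers when $M_T\ge\kappa$. It is the conventional coincidence trigger with every window included in its grid. The *separate rule* triggers when $M_T^{\rm sep}\ge\kappa$, and is computed by $r$ copies of Poisson-FOCuS. We always have $M_T\le M^{\rm sep}_T$, and the next result shows that the gap matters.

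**Proposition 1.** *Let $\pi_T=(1+\kappa\log T)e^{1-\kappa}$.*

*(a) At any time $t\le T$, the probability that a given detector has a significant window ending at $t$ is at most $\pi_T$. Hence $\mathbb P(M_t^{\rm sep}\ge\kappa)\le\pi_T^r$.*

*(b) Fix $\alpha\in(0,1)$. If $\alpha\le k^2/\log T\le1/\alpha$ and $T$ is sufficiently large, then*

$$\mathbb P\big(M_T\ge\kappa\mid M_T^{\rm sep}\ge\kappa\big)\le \frac{C_\alpha}{(k^2\log T)^{r-1}},$$

*where $C_\alpha$ depends only on $\alpha$, $r$ and $\lambda$.*

Part (b) compares the rules at one time and one threshold, with no cap on the window length. It is not a statement about run lengths or power.

### 2.2 Why existing pruning is not enough

One might hope to compute $M_T$ from the start points that existing algorithms already store. Take $\lambda=100$, $x_1=x_2=(100,140)$ and $x_3=(180,140)$. At $T=3$ the sigma levels $\sqrt{2\ell}$ are as follows.

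| Start point | Detector 1 | Detector 2 |
|---|---|---|
| $\tau=0$ | 4.4 | 6.5 |
| $\tau=1$ | 5.3 | 5.3 |
| $\tau=2$ | 7.2 | 3.8 |

Only $\tau=1$ gives a 5-sigma coincidence. But $(1,Z_1)$ is the midpoint of $(0,Z_0)$ and $(2,Z_2)$. It is therefore a vertex neither of the convex minorants used by Poisson-FOCuS nor of the hull used by MdFOCuS.

## 3 Functional pruning

### 3.1 Coincidence curves

Since $\ell$ is non-decreasing in the count, the least significant detector on a window is the one with fewest photons. Thus $M_T=\sup_{\mu>1}\max_\tau C^{(T)}_\tau(\mu)$, where

$$C_\tau^{(T)}(\mu)=\min_j\,(Z^j_T-Z^j_\tau)\log\mu-\lambda(T-\tau)(\mu-1).$$

So one intensity parameter is enough, even though the detectors may see different intensities. Define

$$s(\mu)=\frac{\lambda(\mu-1)}{\log\mu},\qquad s(1)=\lambda,\qquad V_t(s)=Z_t-st\mathbf 1 .$$

The slope $s(\mu)$ increases with $\mu$, and for $s=s(\mu)$ we have

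$$C^{(T)}_\tau(\mu)=\log\mu\cdot\min_j\{V_T^j(s)-V^j_\tau(s)\}.\tag{1}$$

Hence a start point is not needed at intensity $\mu$ if another start point lies below it, in every coordinate, on the walk $V(s)$.

### 3.2 Adding and pruning curves

For $\sigma<\tau$, let $\underline x(\sigma,\tau)$ and $\overline x(\sigma,\tau)$ be the smallest and largest coordinates of $(Z_\tau-Z_\sigma)/(\tau-\sigma)$. Following Ward et al. (2022), we allow a minimum intensity $\mu_{\min}\ge1$, and we set $s_0=s(\mu_{\min})$. For a set $J$ of consecutive start points and $\tau\in J$, put

$$L_\tau=\max\Big\{s_0,\ \max_{\sigma\in J,\,\sigma<\tau}\underline x(\sigma,\tau)\Big\},\qquad U_\tau=\min_{\sigma\in J,\,\sigma>\tau}\overline x(\tau,\sigma),$$

where an empty minimum is $\infty$. The *survivors* of $J$ are $\mathcal I(J)=\{\tau\in J:L_\tau<U_\tau\}$, and we write $\mathcal I_T=\mathcal I(\{0,\dots,T\})$.

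**Proposition 2.** *The following hold for every sequence of counts.*

*(a) If $T'\ge T$, $\mu>1$ and $\mu\ge\mu_{\min}$, then $\max_{0\le\tau\le T}C_\tau^{(T')}(\mu)$ is attained on $\mathcal I_T$.*

*(b) If $J$ and $J'$ are adjacent, then the survivors of $J\cup J'$ and their intervals $[L_\tau,U_\tau)$ can be found from those of $J$ and $J'$. It is enough to compare each member of $\mathcal I(J)$ with each member of $\mathcal I(J')$.*

## 4 Algorithm and theoretical evaluation

Taking $J'=\{T\}$ in Proposition 2(b) gives an online algorithm.

> **Algorithm 1: Coincidence-FOCuS**
>
> Start with a list holding the single entry $(\tau,Z_\tau,L,U)=(0,0,s_0,\infty)$. For $T=1,2,\dots$:
>
> 1. Read $x_T$. Set $Z_T\leftarrow Z_{T-1}+x_T$ and $L_{\rm new}\leftarrow s_0$.
> 2. For each entry $(\tau,Z_\tau,L,U)$ of the list:
>    - if $\ell(\min_j(Z^j_T-Z^j_\tau),T-\tau)\ge\kappa$, report the window and stop;
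>    - set $L_{\rm new}\leftarrow\max\{L_{\rm new},\underline x(\tau,T)\}$ and $U\leftarrow\min\{U,\overline x(\tau,T)\}$;
>    - if $U\le L$, remove the entry.
> 3. Add $(T,Z_T,L_{\rm new},\infty)$ to the list.

**Proposition 3.** *With $\mu_{\min}=1$, Algorithm 1 stops at the first $T$ for which $M_T\ge\kappa$. With $\mu_{\min}=\mu_H$, it agrees with the common-window rule at all times $T\le H$.*

### 4.1 Number of curves

Let $D=\{z\in\mathbb R^r:\max_jz^j>0\}$ be the complement of the closed negative orthant. Let $\Lambda$ be the principal Dirichlet eigenvalue of the Laplacian on the part of the unit sphere that lies in $D$. Define $p>0$ and $\gamma$ by

$$p(p+r-2)=\Lambda,\qquad \gamma=1-p .$$

This part of the sphere is strictly larger than a hemisphere, so $0<\gamma<1$. For $r=2$ it is an arc of length $3\pi/2$, which gives $p=2/3$ and $\gamma=1/3$. For $r=3$, $p$ is the singular exponent of the Fichera corner. Its numerical value is about $0.454$ (Schmitz et al. 1993), which gives $\gamma\approx0.546$. The proofs do not use this value.

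**Theorem 4.** *Let $T\ge1$, $1\le\mu_{\min}\le2$ and $T_*=\min\{T,(\mu_{\min}-1)^{-2}\}$. Then*

$$c\,T_*^{\gamma}\le\mathbb E|\mathcal I_T|\le C\,T_*^\gamma .$$

For two detectors the list therefore grows like $T^{1/3}$. A minimum intensity keeps it bounded, at order $(\mu_{\min}-1)^{-2/3}$.

### 4.2 Memory needed by any exact trigger

Theorem 4 concerns one way of pruning. We now show that the growth belongs to the problem itself, even if only the trigger time is wanted.

An *exact trigger with horizon $H$* is a deterministic algorithm that reads the bins once, in order. For every sequence of counts it must signal at the first $T\le H$ with $M_T\ge\kappa$, and it must stay silent if there is no such $T$. It knows $\lambda$, $k$, $H$ and the current time, and may compute without restriction. It carries a finite binary string from each bin to the next. Its *memory at time $T$* is the expected length of this string after bin $T$, under the null model.

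**Theorem 5.** *There are positive constants $C_0,T_0,\delta_0$, depending only on $r$ and $\lambda$, with the following properties.*

*(a) If $H\ge C_0k^2$, then Algorithm 1 with $\mu_{\min}=\mu_H$ can be encoded as an exact trigger whose memory at each time $1\le T\le H$ is at most $C\min\{T,H/k^2\}^\gamma$ bits.*

*(b) If $T\ge T_0$, $T\pi_T^r\le\delta_0$ and $H\ge C_0k^2T$, then every exact trigger with horizon $H$ has memory at least $cT^\gamma$ bits at time $T$.*

By Proposition 1(a), $T\pi_T^r$ bounds the probability of a false alarm by time $T$. Some condition of this kind is needed in (b), because an algorithm that has already signalled needs no memory. Taking $T=\lfloor H/(C_0k^2)\rfloor$ gives the following.

**Corollary 6.** *For suitable constants, if $Ck^2\le H\le ck^{-4r}e^{rk^2/2}$, then the minimum over exact triggers of the largest memory at times $T\le H$ is of order $(H/k^2)^\gamma$ bits.*

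### 4.3 Computational cost

Algorithm 1 visits its whole list in every bin. For two detectors this can be avoided. We prune in dyadic batches, as Pishchagina et al. (2023) do for hulls, and we scan the stored curves only when the separate rule fires.

**Proposition 7.** *Let $r=2$ and $T\pi_T^2\le1$. The common-window rule can be run exactly up to time $T$ using two copies of Poisson-FOCuS, together with an expected $O(T)$ further arithmetic operations in total. The expected number of curves stored at each time is $O(T^{1/3})$.*

### 4.4 Larger arrays

An instrument may ask for agreement between any $r$ of its $d$ detectors. For the sodium iodide detectors of Fermi-GBM, $r=2$ and $d=12$. Running Algorithm 1 on each subset of size $r$ is then exact. Theorem 5 still holds, with constants that also depend on $d$ (see Appendix D). The exponent thus depends only on how many detectors must agree.

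## 5 Discussion

With one detector, an exhaustive window search needs no more curves than a geometric grid has windows. With a common-window coincidence requirement this is no longer true. A designer can use the separate rule and accept its additional exceedances, approximate the common-window rule, or pay polynomial memory for exactness. For two detectors the last option grows only like a cube root, and adds constant expected work per bin in the regime of Proposition 7.

Our results give orders of growth. We have not evaluated the constants or tested the algorithm on satellite data. The background is assumed known, constant and equal across detectors.

The lower bound concerns algorithms that are exact on every input. This is the same as being exact with probability one, since every finite sequence of counts has positive probability. The proof probes the algorithm with unlikely continuations of the data. It therefore does not rule out smaller memory for methods that approximate the threshold or that fail with small probability.

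## Appendix A: Conditions for pruning

*Proof of Proposition 2.* Say that $\sigma$ *beats* $\tau$ at slope $s$ if $V_\sigma(s')<V_\tau(s')$ in every coordinate, for all $s'>s$ close enough to $s$. For each $s$ this is a strict partial order. Solving the inequalities shows that:

- an earlier $\sigma$ beats $\tau$ if and only if $s<\underline x(\sigma,\tau)$;
- a later $\sigma$ beats $\tau$ if and only if $s\ge\overline x(\tau,\sigma)$.

So $[L_\tau,U_\tau)$ is exactly the set of slopes $s\ge s_0$ at which $\tau$ is unbeaten in $J$.

In a finite partial order, every beaten element is beaten by an unbeaten one. Hence, at any slope $s\ge s_0$, a start point that is beaten by a member of $J$ is beaten by a member of $\mathcal I(J)$. This proves (b). If $\sigma$ beats $\tau$ at slope $s(\mu)$, then $C^{(T')}_\sigma(\mu)\ge C_\tau^{(T')}(\mu)$ by (1). This proves (a). ∎

*Proof of Proposition 3.* By Proposition 2(b), the list tested at time $T$ is $\mathcal I_{T-1}$. Any window that is reported is significant in all detectors.

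Conversely, suppose that a window of length $n\le T$ has smallest count $a\ge g(n)$. Its curve is at least $\kappa$ at $\mu=a/(\lambda n)$. Here $\mu\ge\mu_n>1$, and $\mu_n\ge\mu_H$ if $T\le H$. By Proposition 2(a), some member of $\mathcal I_{T-1}$ also has a curve that is at least $\kappa$ at $\mu$, so the algorithm stops. ∎

## Appendix B: Walks that avoid an orthant

Write $\langle z\rangle=\max_jz^j$. Let $S_t$ be a random walk in $\mathbb R^r$ with $S_0=0$. Assume that its step $\xi$ has independent, identically distributed coordinates with mean zero, positive variance and finite third moment. Constants in this appendix may depend on the law of $\xi$. We use the inequality of Harris (1960): increasing functions of independent variables are non-negatively correlated.

**Lemma 8.** *(i) For $y,v\ge0$ and $n\ge0$,*

$$\mathbb P\big(\langle S_t\rangle\ge-y-vt\text{ for all }t\le n\big)\le C(1+y)^p\big\{(1+n)^{-1/2}+v\big\}^p .$$

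*(ii) For $y\ge0$, $z>0$ and $n\ge1$,*

$$\mathbb P\big(\langle S_t\rangle\ge-y\text{ for all }t\le n,\ |S_n|\ge z\big)\le C(1+y)^pn^{1-p/2}z^{-2}.$$

*(iii) There are $y_0>0$ and $\eta\in(0,\frac12]$ such that, for $n\ge1$ and $0\le v\le\eta n^{-1/2}$,*

$$\mathbb P\big(\langle S_t\rangle>vt-y_0\text{ for all }t\le n\big)\ge cn^{-p/2}.$$

*Proof.* The principal eigenfunction extends to a function $u$ that is positive and harmonic in $D$, zero outside $D$, and homogeneous of degree $p$. Normalise it by $u(\mathbf 1)=1$. For $z\in D$, the probability that Brownian motion from $z$ stays in $D$ until time $t$ is asymptotic to a constant times $u(z)t^{-p/2}$ (DeBlassie 1987; Bañuelos and Smits 1997). That probability is non-decreasing in each coordinate of $z$, and hence so is $u$. In particular $u(z)\le\langle z\rangle^p$ on $D$.

*One-step estimate.* Let $\langle z\rangle=h>0$. The open ball of radius $h$ about $z$ lies in $D$, so the interior estimates for harmonic functions give $|\nabla^iu(z)|\le Ch^{p-i}$ for $i\le3$. It follows that, for all $\zeta\in\mathbb R^r$,

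$$\big|u(z+\zeta)-u(z)-\nabla u(z)\cdot\zeta-\tfrac12\zeta^{\top}\nabla^2u(z)\zeta\big|\le Ch^{p-3}|\zeta|^3 .$$

For $|\zeta|\le h/2$ this is Taylor's theorem. For larger $\zeta$, each of the four terms satisfies the bound separately. Since $\Delta u=0$, taking $\zeta=\xi$ gives $|\mathbb Eu(z+\xi)-u(z)|\le Ch^{p-3}$. Applying this at $z+\delta\mathbf 1$ and using the gradient bound, we obtain

$$|\mathbb Eu(z+\xi+\delta\mathbf 1)-u(z)|\le C(h^{p-3}+|\delta|h^{p-1}),\qquad\delta\ge-h/2 .\tag{2}$$

Put $h_t=(1+t)^{1/3}+v(1+t)$ and

$$\rho_t=\frac{h_t^p}{1+t}\le(1+t)^{p/3-1}+v^p(1+t)^{p-1}.\tag{3}$$

If $h\ge h_t$ and $|\delta|\le2h_t/(1+t)$, then the right side of (2) is at most $C\rho_t$.

*Part (i).* Suppose first that $n\ge1$ and $v\le n^{-1/2}$. Let $A_t$ be the event that the inequality in (i) holds up to time $t$. Set

$$X_t=S_t+(y+vt+h_t)\mathbf 1,\qquad F_t=\mathbb E[u(X_t);A_t].$$

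On $A_t$ we have $\langle X_t\rangle\ge h_t$. The deterministic part of $X_{t+1}-X_t$ is $\delta\mathbf 1$ with $0\le\delta\le2h_t/(1+t)$. Therefore $F_{t+1}\le F_t+C\rho_t\mathbb P(A_t)$.

Both $A_t$ and $u(X_t)$ are increasing in the steps. By Harris's inequality, homogeneity and the central limit theorem,

$$F_t\ge\mathbb P(A_t)\,\mathbb Eu(S_t+\mathbf 1)\ge c(1+t)^{p/2}\,\mathbb P(A_t).$$

Hence $F_n\le F_0\exp\{C\sum_{t<n}\rho_t(1+t)^{-p/2}\}$. By (3) the sum is at most $C(1+v^pn^{p/2})\le C$. As $F_0\le(2+y)^p$, we get $\mathbb P(A_n)\le C(1+y)^pn^{-p/2}$.

If $n^{-1/2}<v\le1$, apply this bound with $\lfloor v^{-2}\rfloor$ in place of $n$. The cases $v>1$ and $n=0$ are trivial.

*Part (ii).* Let $\nu$ be the first time that $\langle S_t\rangle<-y$. By optional stopping and (i),

$$\mathbb E|S_{n\wedge\nu}|^2=\mathbb E|\xi|^2\sum_{t<n}\mathbb P(\nu>t)\le C(1+y)^pn^{1-p/2}.\tag{4}$$

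Now apply Markov's inequality.

*Part (iii).* Take $y\ge2$ and $X_t=S_t+(y-vt)\mathbf 1$, and let $\nu$ now be the first time that $\langle X_t\rangle\le h_t$. By (i), $\mathbb P(\nu>t)\le\min\{1,Cy^p(1+t)^{-p/2}\}$, so (4) holds for this $\nu$ too. Using (3), and splitting the first sum at $t=y^2$,

$$\Xi:=\sum_{t<n}\rho_t\,\mathbb P(\nu>t)\le Cy^{2p/3}+C\eta^py^p .$$

By (2), $\mathbb Eu(X_{n\wedge\nu})\ge y^p-C\Xi$. Also $h_0^p=\rho_0$ and $h_{t+1}^p-h_t^p\le\rho_t$, so

$$\mathbb E[u(X_\nu);\nu\le n]\le\mathbb Eh^p_{n\wedge\nu}\le2\Xi .$$

Choosing $\eta$ small and $y=y_0$ large therefore gives $\mathbb E[u(X_n);\nu>n]\ge1$. Since $u(X_n)\le(y_0+|S_n|)^p$, Hölder's inequality and (4) give

$$1\le(Cn^{1-p/2})^{p/2}\,\mathbb P(\nu>n)^{1-p/2}.$$

Thus $\mathbb P(\nu>n)\ge cn^{-p/2}$, and $\{\nu>n\}$ is contained in the event in (iii). ∎

## Appendix C: Bounds on numbers of curves

Let $W_t=Z_t-\lambda t\mathbf 1$ and $\theta=s_0-\lambda$. Since $\sqrt\mu\le s(\mu)/\lambda\le(1+\mu)/2$, the quantities $T_*$ and $\min\{T,\theta^{-2}\}$ are of the same order. By Appendix A, $\tau$ is unbeaten at slope $\lambda+\vartheta$ exactly when

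$$\langle W_{\tau+t}-W_\tau\rangle>\vartheta t\quad(1\le t\le T-\tau),\qquad\langle W_{\tau-t}-W_\tau\rangle\ge-\vartheta t\quad(1\le t\le\tau).\tag{5}$$

To count bits as well as curves, we bound the size of the list at every resolution.

**Lemma 9.** *Assume the conditions of Theorem 4. For an integer $m\ge1$, let $N_m$ be the number of $i\ge1$ for which $\mathcal I_T$ meets $J_i=\{\tau\ge0:im\le T-\tau<(i+1)m\}$. Then $\mathbb EN_m\le C(T_*/m)^\gamma$.*

*Proof.* Let $I=\lfloor T/m\rfloor$ and fix $1\le i\le I$. Write $J_i=\{a,\dots,b\}$ and $n=T-b=im$. Put

$$R=\sqrt m+\max_{\sigma,\tau\in J_i}|W_\sigma-W_\tau| .$$

Doob's inequality gives $\mathbb ER^4\le Cm^2$. If some $\tau\in J_i$ satisfies (5) with $\vartheta\ge\theta$, then

$$\langle W_{b+t}-W_b\rangle\ge\vartheta t-R\quad(t\le n),\qquad\langle W_{a-t}-W_a\rangle\ge-R-\vartheta m-\vartheta t\quad(t\le a).$$

The two walks here are independent of each other and of $R$.

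Let $v$ range over the values $2^l\max\{\theta,n^{-1/2}\}$, $l=0,1,\dots$. Say that $\vartheta$ is in class $v$ if $\vartheta<2v$, and either $\vartheta\ge v$ or $v=n^{-1/2}$. Every $\vartheta\ge\theta$ is in some class. Fix a class and condition on $R$.

The probability that the forward condition holds for some $\vartheta$ in the class is at most

$$CR^pn^{-p/2}\,\frac{R^2}{mv^2n}.$$

Indeed, if $v=n^{-1/2}$ or $R>vn/2$, then the last factor is at least $1/4$ and Lemma 8(i) suffices. Otherwise the condition forces $|W_T-W_b|\ge vn/2$, and Lemma 8(ii) applies.

For the backward condition the corresponding probability is at most

$$C(R+vm)^p\{(a+m)^{-1/2}+v\}^p .$$

This follows from Lemma 8(i) if $a\ge m$, and is trivial if $a<m$. We have $v\ge n^{-1/2}$, $n\le Im$ and $a+m\ge m(I-i+1)/2$. So the last factor is at most $Cv^p\omega_i$, where $\omega_i=\{I/(I-i+1)\}^{p/2}$.

Multiplying the two bounds and averaging over $R$, we find that class $v$ contributes at most

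$$C\,\omega_i\,i^{-1-p/2}\,\phi(v^2m),\qquad\phi(z)=z^{p-1}(1+1/z)^{p/2}.$$

The function $\phi$ is decreasing and $\phi(4z)\le4^{p-1}\phi(z)$. Hence the sum over classes is at most a constant times its first term. With $z=\theta^2m$ and $\phi(0)=\infty$, this gives

$$\mathbb P(\mathcal I_T\cap J_i\ne\emptyset)\le C\omega_ie_i,\qquad e_i=\min\{i^{-p},\ i^{-1-p/2}\phi(z)\}.$$

The $e_i$ decrease, while the $\omega_i$ increase and have bounded average. Chebyshev's sum inequality therefore gives $\mathbb EN_m\le C\sum_{i\le I}e_i$.

The first term in the minimum shows that this sum is at most $CI^\gamma$. It is also at most $Cz^{-\gamma}$. For $z\ge1$, use $\phi(z)\le2z^{p-1}$. For $0<z<1$, split the sum at $i=1/z$ and use $\phi(z)\le2z^{p/2-1}$. ∎

*Proof of Theorem 4.* The upper bound follows from $|\mathcal I_T|=1+N_1$.

Since $T\in\mathcal I_T$, for the lower bound we may assume that $T_*$ is large, so that $\theta\le1$. Let $n=\lfloor\eta^2\min\{T,\theta^{-2}\}\rfloor$ and take $T-n\le\tau<T$. The two conditions in (5) with $\vartheta=\theta$ are independent. We show that each has probability at least $cT_*^{-p/2}$. Summing over $\tau$ then proves the result.

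For the forward condition, require every count in bin $\tau+1$ to be at least $\lambda+y_0+1$. Then apply Lemma 8(iii), with $v=\theta$, to the later bins.

For the backward condition, extend $S_t=W_{\tau-t}-W_\tau$ to an infinite walk, and let $n'=\min\{T,\lceil2\lambda\theta^{-2}\rceil\}$. Require its first $\lceil y_0/\lambda\rceil$ steps to come from empty bins, and then apply Lemma 8(iii). This shows that

$$\mathbb P(\langle S_t\rangle\ge0\text{ for all }t\le n')\ge cT_*^{-p/2}.$$

If $n'=T$ we are done. Otherwise, Doob's inequality for the reversed martingale $S_t^1/t$ gives

$$\mathbb P(S_t^1\ge-\theta t\text{ for all }t\ge n')\ge1-\frac{\lambda}{\theta^2n'}\ge\frac12 .$$

Both events are increasing in the steps of $S$, so Harris's inequality completes the proof. ∎

*Proof of Proposition 7.* Take $\mu_{\min}=1$. Each new start point forms a block of size one. Whenever two blocks have equal size, merge them using Proposition 2(b). Only the survivors of each block are stored, and the union of these sets contains $\mathcal I_t$. There is at most one block of each size $2^i$, so by Theorem 4 the expected number stored is $O(T^{1/3})$.

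The survivors of different blocks depend on disjoint sets of bins, and so are independent. Merging two blocks of size $2^i$ therefore has expected cost at most $C2^{2i/3}$. There are at most $(T+1)2^{-i-1}$ such merges, so the total expected cost of merging is $O(T)$.

Since $M_t\le M_t^{\rm sep}$, we need to scan the stored curves only when $M^{\rm sep}_t\ge\kappa$. By Proposition 1(a), the expected total cost of these scans is at most $CT(T+1)\pi_T^2=O(T)$. ∎

## Appendix D: Bounds on memory

We first record some elementary facts. For $\mu\ge1$,

$$\frac{(\mu-1)^2}{2\mu}\le f(\mu)\le\frac{(\mu-1)^2}2,\qquad f(\mu)\le(\mu-1)\log\mu\le2f(\mu).\tag{6}$$

The first pair of inequalities gives

$$k\sqrt{\lambda n}\le g(n)-\lambda n\le k\sqrt{\lambda n}+k^2 .\tag{7}$$

Also $g(n)=\min_{\mu>1}\{\kappa/\log\mu+ns(\mu)\}$, and $g(n)/n$ is decreasing. Hence

$$\lambda(n'-n)\le g(n')-g(n)\le(n'-n)\,g(n)/n,\qquad n\le n'.\tag{8}$$

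*Proof of Theorem 5(a).* By (7), if $C_0$ is large then $\mu_H\le2$ and $T_*\le C\min\{T,H/k^2\}$.

Let the list be $\tau_1<\dots<\tau_K=T$. Store the gaps $\Delta_i=\tau_{i+1}-\tau_i$ and the vectors $Z_{\tau_{i+1}}-Z_{\tau_i}$, using a self-delimiting code of logarithmic length for integers. This determines the length and counts of every stored window. It also determines the intervals $[L_\tau,U_\tau)$, because a beaten survivor is always beaten by another survivor.

Put $B_\tau=\max_{\sigma<\tau}\overline x(\sigma,\tau)$ and $B_0=0$. Each count in the $i$th gap is at most $\Delta_iB_{\tau_{i+1}}$. So the code has length at most

$$C\Big(K+\sum_i\lfloor\log_2\Delta_i\rfloor+\sum_{\tau\in\mathcal I_T}B_\tau\Big).$$

Gaps of length at least $m$ have their left ends in different blocks of Lemma 9. The first sum is therefore at most $\sum_{l\ge1}N_{2^l}$, which has mean at most $CT_*^\gamma$.

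For the second sum, condition on the bins after $\tau$. The event $\{\tau\in\mathcal I_T\}$ is decreasing in $x_1,\dots,x_\tau$, while $B_\tau$ is increasing. Harris's inequality gives

$$\mathbb E[B_\tau;\tau\in\mathcal I_T]\le\mathbb EB_\tau\cdot\mathbb P(\tau\in\mathcal I_T).$$

Doob's $L^2$ inequality for reversed martingales gives $\mathbb EB_\tau\le C$. Theorem 4 now completes the proof. ∎

*Proof of Theorem 5(b).* The argument follows the pattern of reductions from the index problem in streaming complexity. We find of order $T^\gamma$ independent bits in the past data, each of which can be read by a suitable continuation.

*Step 1: notation.* Fix integers $w\ge1+1/\lambda$ and $N\ge(\lambda+1)w+y_0+1$. Let $v=\eta T^{-1/2}$ and $G_\sigma=g(H-\sigma)$. Choose $C_0$ so large that $H\ge T+w+2$ and, using (7), $g(n)/n\le\lambda+v$ for all $n\ge H-T$. Then (8) gives

$$\lambda(\tau-\sigma)\le G_\sigma-G_\tau\le(\lambda+v)(\tau-\sigma),\qquad0\le\sigma\le\tau\le T.\tag{9}$$

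Call the multiples of $w$ in $[0,T]$ *nodes*. Let $\mathcal S$ consist of $Z_T$ and the values of $Z$ at the nodes. A node $a\le T-w$ is *good* if $Z_{a+w}-Z_a=N\mathbf 1$ and

$$\langle W_b-W_a\rangle\ge1+v(b-a)^+\quad\text{for every node }b\ne a.\tag{10}$$

Whether a node is good is determined by $\mathcal S$. Let $\Gamma$ be the number of good nodes.

*Step 2: there are many good nodes.* The following independent events together make $a$ good.

- $Z_{a+w}-Z_a=N\mathbf 1$.
- The walk forward from $a+w$ satisfies the event in Lemma 8(iii), with $n=T$ and drift $v$.
- The $\lceil(y_0+1)/\lambda\rceil$ bins up to and including bin $a$ are empty, or all of the first $a$ bins if there are fewer.
- The walk backward from the start of this empty stretch satisfies the event in Lemma 8(iii), with $n=T$ and zero drift.

So each node $a\le T-w$ is good with probability at least $cT^{-p}$, and $\mathbb E\Gamma\ge cT^\gamma$.

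Suppose that $a\le a'$ are both good, and observe $W$ only at the nodes. Then $\langle\cdot\rangle\ge0$ along four independent walks: backward from $a$, forward from $a$ to the midpoint of $a$ and $a'$, backward from $a'$ to that midpoint, and forward from $a'$. By Lemma 8(i),

$$\mathbb E\Gamma^2\le C\sum_{0\le a\le a'\le T}(1+a)^{-p/2}(1+a'-a)^{-p}(1+T-a')^{-p/2}\le CT^{2\gamma}.$$

For the last inequality, note that one of the three gaps is at least $T/3$, and sum over the other two.

*Step 3: each good node carries a bit.* For a good node $a$, write $G=G_{a+w-1}$ and define the target $A_a=Z_a+\lceil G\rceil\mathbf 1$. Say that $\sigma\in[0,T]$ *fires* if $Z_\sigma+G_\sigma\mathbf 1\le A_a$ in every coordinate.

Suppose that $b\le\sigma<b+w$ for a node $b\ne a$. By (9) and $Z_\sigma\ge Z_b$,

$$Z_\sigma+G_\sigma\mathbf 1\ge Z_a+(W_b-W_a)+\{G-v(b-a)^+\}\mathbf 1 .$$

By (10), some coordinate $j$ of the right side is at least $Z_a^j+G+1>A_a^j$. So $\sigma$ does not fire.

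Let $\beta_a$ be the indicator that some $\sigma$ fires. We have shown that, given $\mathcal S$, it depends only on how the $rN$ photons are arranged in bins $a+1,\dots,a+w$. Both of its values are possible.

- If all the photons are in the last bin, then $\sigma=a+w-1$ fires, so $\beta_a=1$.
- If all are in the first bin, then $\beta_a=0$. Indeed $\sigma=a$ fails because $G_a\ge G+\lambda(w-1)\ge G+1$. Each $\sigma$ with $a<\sigma<a+w$ fails because $Z_\sigma=Z_a+N\mathbf 1$ and $G_\sigma\ge G$.

Given $\mathcal S$, the photons are placed independently and uniformly within their blocks. The bits $\beta=(\beta_a:a\text{ good})$ are therefore conditionally independent, and each takes either value with probability at least $w^{-rN}$. Writing $\operatorname{Ent}$ for entropy in bits,

$$\operatorname{Ent}(\beta\mid\mathcal S)\ge c\,\mathbb E\Gamma\ge cT^\gamma.\tag{11}$$

*Step 4: the algorithm remembers the bits.* Let $Q$ be the event that $M_t<\kappa$ for all $t\le T$ and that no detector has a significant window ending at $T$. By Proposition 1(a),

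$$\mathbb P(Q^c)\le T\pi_T^r+r\pi_T\le\delta_0+r\delta_0^{1/r}.$$

Suppose that $Q$ holds and $a$ is good. Then $Z^j_T-Z^j_a<g(T-a)\le G$ for every $j$, so $A_a-Z_T$ has positive integer coordinates. Continue the data as follows. Each detector $j<r$ receives $A_a^j-Z^j_T$ photons in bin $T+1$. Detector $r$ receives $A_a^r-Z_T^r$ photons in bin $H$. All other counts are zero.

Detector $r$ has no significant window ending at any time in $[T,H)$, so there is no trigger before $H$. At time $H$ we have $Z_H=A_a$. A start point after $T$ has no photons in detector 1, and a start point $\sigma\le T$ is significant in every detector exactly when it fires. So the algorithm signals at $H$ if and only if $\beta_a=1$.

This continuation depends only on $a$ and $\mathcal S$. Hence, on $Q$, the vector $\beta$ is a function of $\mathcal S$ and the string $\Sigma$ held after bin $T$. Off $Q$ it takes at most $2^\Gamma$ values given $\mathcal S$. Therefore

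$$\operatorname{Ent}(\beta\mid\mathcal S)\le\operatorname{Ent}(\Sigma)+1+\mathbb E[\Gamma;Q^c]\le\operatorname{Ent}(\Sigma)+1+CT^\gamma\,\mathbb P(Q^c)^{1/2}.$$

For small $\delta_0$, comparison with (11) gives $\operatorname{Ent}(\Sigma)\ge cT^\gamma-1$. Binary strings have a prefix-free encoding of length $2|\Sigma|+1$, so $\operatorname{Ent}(\Sigma)\le2\mathbb E|\Sigma|+1$. Taking $T_0$ large proves the result. ∎

For the $r$-out-of-$d$ rule, carry out Steps 1 to 3 on the first $r$ detectors. Define $Q$ using all $d$ detectors, so that $\mathbb P(Q^c)\le\binom drT\pi_T^r+d\pi_T$. Give the other $d-r$ detectors no photons after time $T$. They then stay below threshold, and Step 4 is unchanged.

## Appendix E: False exceedances

*Proof of Proposition 1.* We use two standard devices: geometric grouping of window lengths, as in Garivier and Cappé (2011), and a mixture change of measure, as in Siegmund (1985). Let $Y_n$ be the count of one detector in the latest $n$ bins. This is a random walk in $n$.

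*Part (a).* Working down from $T$, divide the window lengths into groups $[m(1-1/\kappa),m]$, where $m$ is each time the largest length not yet covered. There are at most $1+\kappa\log T$ groups. Fix one, write $\mu=\mu_m$, and let $q$ be the probability that $Y_n\ge g(n)$ for some $n$ in the group.

For such an $n$ we have $Y_n\ge\lambda n\mu$, and so

$$Y_n\log\mu-\lambda n(\mu-1)\ge\lambda nf(\mu)\ge\kappa-1 .$$

The exponential of the left side is a martingale with mean one. The maximal inequality gives $q\le e^{1-\kappa}$, and summing over groups proves (a).

*Part (b): the common-window rule.* We sharpen the bound on $q$. Stop at the first $n$ in the group with $Y_n\ge\lambda n\mu$. With conditional probability at least $c$ we then have $Y_m-Y_n\ge\lambda(m-n)$, and hence

$$Y_m\ge a:=\lambda m\mu-\lambda m(\mu-1)/\kappa .$$

By (6), $a\log\mu-\lambda m(\mu-1)=\kappa-(\mu-1)\log\mu/f(\mu)\ge\kappa-2$. Now change the mean of $Y_m$ to $\lambda m\mu$, under which its point probabilities are at most $C(\lambda m\mu)^{-1/2}$. Using (6) again,

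$$q\le C\,\mathbb P(Y_m\ge a)\le Ce^{-\kappa}(\lambda m\mu)^{-1/2}\sum_{i\ge0}\mu^{-i}\le Ck^{-1}e^{-\kappa}(1+\log\mu)^{1/2}.$$

We have $\mu_m\le2$ for all but at most $C\kappa$ groups, and $\mu_m\le C\kappa$ for all groups. If $M_T\ge\kappa$, then all $r$ detectors are significant within one group. Summing $q^r$ over the groups gives

$$\mathbb P(M_T\ge\kappa)\le C(k^{-1}e^{-\kappa})^r\{\kappa\log T+\kappa(1+\log\kappa)^{r/2}\}\le C_\alpha k^{2-r}e^{-r\kappa}\log T.\tag{12}$$

*Part (b): the separate rule.* Let $n_0=\lceil\sqrt T\rceil$, let $\nu$ be the first $n\ge n_0$ with $Y_n\ge g(n)$, and put

$$E=\{\nu\le T,\ Y_\nu\le g(\nu)+\log T\}.$$

Let $\mathbb P_\delta$ be the law with rate $\lambda(1+\delta)$, for $T^{-1/3}\le\delta\le T^{-1/4}$. Uniformly in $\delta$, each of the following has $\mathbb P_\delta$-probability tending to one:

- $Y_{n_0}<g(n_0)$, by (7), Chebyshev's inequality and $k\to\infty$;
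- $Y_T\ge g(T)$, by (7) and Chebyshev's inequality;
- all $T$ counts are at most $\log T$, by the Poisson tail bound.

Together they imply $E$, so $\mathbb P_\delta(E)\ge1/2$ for large $T$.

Put $z=\delta\sqrt{\lambda\nu}$. On $E$, for large $T$, (7) shows that the log likelihood ratio at time $\nu$ satisfies

$$Y_\nu\log(1+\delta)-\lambda\nu\delta\le kz-\tfrac12(1-T^{-1/4})z^2+1 .$$

Integrate the likelihood ratio against $d\delta/\delta=dz/z$. The range $z\le k/2$ contributes at most $Ce^{3k^2/8}\log T$, and the range $z>k/2$ contributes at most $Ck^{-1}e^\kappa$. As $\log T\le k^2/\alpha$, the total is at most $C_\alpha k^{-1}e^\kappa$. By Fubini's theorem,

$$\frac{\log T}{24}\le\int_{T^{-1/3}}^{T^{-1/4}}\mathbb P_\delta(E)\,\frac{d\delta}\delta\le C_\alpha k^{-1}e^\kappa\,\mathbb P(E).$$

The detectors are independent, so $\mathbb P(M_T^{\rm sep}\ge\kappa)\ge\mathbb P(E)^r\ge c_\alpha(ke^{-\kappa}\log T)^r$. Dividing (12) by this bound proves (b). ∎
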